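# Sharp Limits on Hubs Under Priors From Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Read as a prior, the $\ell_1$ penalty on a graphical model generates an Erdős–Rényi network. Tan et al. (2014) introduced a convex hub penalty in order to move away from this prior, and we determine how far a convex penalty can move. We consider every convex penalty that defines a proper prior and is unchanged by relabeling the $p$ variables or reversing their signs. A draw from the prior is thresholded so that each edge has probability $\pi$. For fixed $0<\pi<\delta<1$, the largest possible probability that some node is joined to a fraction $\delta$ of the others is $\exp\{-(J+o(1))p\}$, where
$$J=\delta-\pi-(1-\delta)\log\frac{1-\pi}{1-\delta}.$$
This exponent is attained by a hub penalty with $\ell_\infty$ column norms. With $\ell_q$ column norms for finite $q$, including the original choice $q=2$, the best exponent over all tuning parameters diverges like $(\log 1/\pi)^{1/q}$ as $\pi\to0$. With high probability, no degree exceeds its mean by more than $(1+o(1))\sqrt{2p\log p}$, and the constant is optimal. The main tool is a sharp Poisson bound for the number of small coordinates of an unconditional log-concave vector. The results concern priors, and are not risk bounds for penalized estimators.

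## 1. Introduction

A graphical model on $p$ variables is commonly described by a symmetric matrix $\mathbf\Theta$, whose off-diagonal entries are the strengths of the edges. In high dimensions, $\mathbf\Theta$ is estimated by minimizing a negative log-likelihood plus a penalty $\mathrm P(\mathbf\Theta)$. The minimizer is the posterior mode under the prior with density proportional to $e^{-\mathrm P(\mathbf\Theta)}$. A penalty is therefore often motivated by the kind of network that this prior describes.

Tan et al. (2014) motivate their proposal in this way. Under the $\ell_1$ penalty the edges are independent and identically distributed, so that all nodes have similar degrees. Many real networks instead contain *hubs*, which are joined to a sizable fraction of all nodes. To accommodate them, Tan et al. write $\mathbf\Theta=\mathbf Z+\mathbf V+\mathbf V^T$ and penalize the $\ell_q$ norms of the columns of $\mathbf V$, taking $q=2$. Their penalty is convex and does not require the hubs to be known. It is natural to ask how much prior probability it gives to a hub, and whether another convex penalty gives more.

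In this paper, we answer both questions for convex penalties that ignore the labels and signs of the variables. The priors have densities, so we declare an edge when $|\Theta_{ij}|$ exceeds a threshold. We compare penalties at the same edge probability $\pi$.

1. A node joined to a fraction $\delta>\pi$ of the others is exponentially unlikely under every such penalty. We give a bound for every $p$ whose exponent cannot be improved.
2. The best exponent is attained within the family of Tan et al., at $q=\infty$. Every finite $q$ loses a factor of order $(\log1/\pi)^{1/q}$ as $\pi\to0$, even with the best tuning parameters.
3. Convexity permits degrees that exceed their mean by nearly $\sqrt{2p\log p}$, and no more. Degrees of order $\sqrt{p\log p}$ can be typical even when the mean degree tends to zero.

In related work, Mohan et al. (2014) introduced the row-column overlap norm on which the hub penalty is built, and Defazio and Caetano (2012) proposed a convex penalty for scale-free networks. Our upper bounds cover both. Other approaches to hubs use non-convex penalties or data-dependent weights (Liu and Ihler, 2011; McGillivray et al., 2020; Bogdan et al., 2025), and lie outside our class. Graphs obtained by thresholding a log-concave vector were introduced by Frieze et al. (2010), who studied properties such as connectivity.

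The closest earlier bounds come from convex geometry. The recent proofs of the Kannan–Lovász–Simonovits conjecture (Mikulincer and Zadik, 2026, for unconditional measures; Bizeul et al., 2026, in general) give exponential concentration of Lipschitz functions. For a smoothed degree, this yields a bound of only $e^{-c\sqrt p}$ on the probability of a dense hub. Bobkov and Nazarov (2003) and Latała (2011) give bounds that are exponential in the degree, once the threshold is a sufficiently large multiple of the standard deviation. Latała and Strzelecka (2020) estimate order statistics up to universal constants, and Cordero-Erausquin and Gozlan (2017) prove transport inequalities with non-sharp constants. These results do not identify the optimal exponent or a penalty that attains it. Our proof begins with the entropy inequality used by Cordero-Erausquin and Gozlan, and replaces their one-dimensional estimate by one that is sharp for counts.

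We set up the problem in Section 2. Section 3 bounds the probability of a hub, Section 4 treats the hub penalty, and Section 5 treats the largest degree. Section 6 is a discussion. Proofs are in the appendices.

## 2. The General Formulation

### 2.1 The Random Graph of a Penalty

Let $m=p-1$ and $d=pm/2$. We identify a symmetric matrix $\mathbf\Theta$ with zero diagonal with a point of $\mathbb R^d$. A penalty $\mathrm P:\mathbb R^d\to(-\infty,\infty]$ is *admissible* if

1. $\mathrm P$ is convex and $0<\int e^{-\mathrm P}<\infty$;
2. $\mathrm P(\mathbf Q\mathbf\Theta\mathbf Q^T)=\mathrm P(\mathbf\Theta)$ for every signed permutation matrix $\mathbf Q$.

The second condition says that nothing changes when the variables are relabeled, or when one of them is replaced by its negative. An admissible penalty is *absolute* if it depends only on the magnitudes $|\Theta_{ij}|$. Penalties may depend on $p$ in any way. Throughout, $\mathbf\Theta$ has density proportional to $e^{-\mathrm P}$.

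We repeatedly use the theorem of Prékopa (1973): integrating some of the variables out of a log-concave function leaves a log-concave function. For instance, a proper log-concave prior on all of $\mathbf\Theta$, with the invariance above, gives an admissible penalty once the diagonal is integrated out. This covers a positive definiteness constraint, as in the Bayesian graphical lasso (Wang, 2012).

Let $F(t)=\Pr(|\Theta_{12}|\le t)$. The density of $\Theta_{12}$ is even and log-concave, so $F$ is continuous and concave on $[0,\infty)$. For each $\pi\in(0,1)$ there is thus a unique $\tau>0$ with $F(\tau)=1-\pi$. The graph $G(\mathrm P,\pi)$ joins $i$ and $j$ when $|\Theta_{ij}|>\tau$. For the $\ell_1$ penalty it is exactly the Erdős–Rényi graph with edge probability $\pi$.

Let $D_i$ be the degree of node $i$. For $\delta\in(\pi,1)$, we call node $i$ a *hub* if $D_i\ge\delta m$, and we write
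$$H_h(\mathrm P;\pi,\delta)=\Pr\{G(\mathrm P,\pi)\text{ has at least }h\text{ hubs}\}.$$

### 2.2 The Hub Penalty Function

The penalty of Tan et al. (2014) is
$$\mathrm P(\mathbf\Theta)=\min_{\mathbf\Theta=\mathbf Z+\mathbf V+\mathbf V^T}\Big\{\lambda_1\|\mathbf Z\|_1+\lambda_2\|\mathbf V\|_1+\lambda_3\sum_{j=1}^p\|\mathbf V_j\|_q\Big\}.\tag{1}$$
Here $\mathbf Z$ and $\mathbf V$ have zero diagonal, and $\mathbf V_j$ is the $j$th column of $\mathbf V$. We allow $1\le q\le\infty$, $\lambda_1\in(0,\infty]$, and finite $\lambda_2,\lambda_3\ge0$ with $\lambda_2+\lambda_3>0$. Then (1) is a norm on $\mathbb R^d$. We call the case $\lambda_1=\infty$, $\lambda_2=0$ the *overlap penalty*. Its random graph does not depend on $\lambda_3$, which only rescales $\mathbf\Theta$.

In (1), the minimum can be restricted to decompositions of the form
$$(Z_{ij},V_{ij},V_{ji})=\Theta_{ij}\,(a_{ij},b_{ij},b_{ji}),\qquad a_{ij},b_{ij},b_{ji}\ge0,\quad a_{ij}+b_{ij}+b_{ji}=1.\tag{2}$$
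Indeed, given any decomposition, take the three fractions proportional to $|Z_{ij}|,|V_{ij}|,|V_{ji}|$. No magnitude increases. It follows that (1) is admissible and absolute.

## 3. A Bound for All Admissible Penalties

A density on $\mathbb R^k$ is *unconditional* if it is even in each coordinate. Our upper bounds rest on the following inequality.

**Theorem 1.** *Let $\mathbf X$ have an unconditional log-concave density on $\mathbb R^k$. Let $\tau>0$ and $N=\#\{i:|X_i|\le\tau\}$. Then*
$$\mathbb E\,z^N\le\exp\{(z-1)\,\mathbb EN\}\qquad\text{for all }z>0.$$
*In particular, $\operatorname{Var}N\le\mathbb EN$.*

The right-hand side is the generating function of a Poisson variable with the same mean as $N$. The inequality is sharp. If the density is proportional to $e^{-\|\mathbf x\|_\infty}$, then the sorted values of $|X_i|$ are the first $k$ points of a Poisson process of unit rate. So $N$ is a Poisson variable capped at $k$, and equality holds in the limit $k\to\infty$.

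Reversing the sign of variable $j\ne1$ changes exactly one entry in the first row of $\mathbf\Theta$. Under an admissible penalty, each row is therefore unconditional and log-concave, even when the whole matrix is not unconditional. Theorem 1 then controls the number of *non*-neighbors of a node. Define
$$J(\pi,\delta)=\delta-\pi-(1-\delta)\log\frac{1-\pi}{1-\delta},$$
and note that $0<J(\pi,\delta)<1$ for $0<\pi<\delta<1$.

**Theorem 2.** *Let $p\ge2$ and $0<\pi<\delta<1$. Every admissible penalty satisfies*
$$H_1(\mathrm P;\pi,\delta)\le p\,e^{-mJ(\pi,\delta)}.$$
*If the penalty is also absolute, then $H_h(\mathrm P;\pi,\delta)\le p^he^{h(h-1)}e^{-hmJ(\pi,\delta)}$ for $1\le h<p$.*

For illustration, the first simulation of Tan et al. (2014) has $p=1500$, an expected edge density below $0.05$, and hubs whose edges are present with probability $0.7$. The function $J$ decreases in $\pi$, and $J(0.05,0.7)>0.304$. At that density, every admissible prior gives probability less than $10^{-194}$ to the presence of even one node of degree at least $0.7m$.

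## 4. Some Properties of the Hub Penalty

### 4.1 The Choice $q=\infty$ Is Optimal

Theorem 2 uses little of the structure of $\mathbf\Theta$. In particular, it makes no use of the fact that each entry belongs to two rows. Nevertheless, its exponent is attained.

**Theorem 3.** *Let $\mathrm P$ be the overlap penalty with $q=\infty$. For fixed $0<\pi<\delta<1$ and fixed $h\ge1$,*
$$\lim_{p\to\infty}\frac1p\log H_h(\mathrm P;\pi,\delta)=-hJ(\pi,\delta).$$

Theorems 2 and 3 together solve the extremal problem.

**Corollary 4.** *For fixed $0<\pi<\delta<1$,*
$$\lim_{p\to\infty}\frac1p\log\ \sup_{\mathrm P\text{ admissible}}H_1(\mathrm P;\pi,\delta)=-J(\pi,\delta).$$

A single penalty is thus optimal for all $\pi$ and $\delta$ at once. Among absolute penalties, it is also optimal for every fixed number of hubs.

The supremum is unchanged if we require the prior to extend to a log-concave prior on positive definite matrices. To see this, restrict a given prior to $\max|\Theta_{ij}|\le K$, and attach independent diagonal entries that are uniform on $[pK,pK+1]$. The matrix is diagonally dominant. As $K\to\infty$, the law of its off-diagonal part converges in total variation to the original prior, and so the threshold and the hub probability converge as well.

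### 4.2 Finite Values of $q$

The optimal exponent stays below one however sparse the network is. No finite $q$ has this property.

**Theorem 5.** *Let $1\le q<\infty$ and $0<\pi<\delta<1$.*

*(a) For every $p\ge2$ and all tuning parameters allowed in Section 2.2, the penalty (1) satisfies*
$$H_1(\mathrm P;\pi,\delta)\le p\exp\Big[-m\Big\{\delta\big(\log\tfrac1\pi\big)^{1/q}-2\Big\}\Big].$$

*(b) There is a constant $C_q$, depending only on $q$, such that the overlap penalty satisfies*
$$\liminf_{p\to\infty}\frac1p\log H_1(\mathrm P;\pi,\delta)\ge-C_q\big(\delta\log\tfrac1\pi\big)^{1/q}.$$

Table 1 summarizes the comparison. The choice $q=2$ improves on the $\ell_1$ penalty by an unbounded factor as $\pi\to0$. It can itself be improved by a factor of the same order.

| Penalty | Exponent $-p^{-1}\log H_1$ |
|---|---|
| $\ell_1$ | of order $\log(1/\pi)$ |
| Hub penalty with $q=2$, best tuning | of order $\sqrt{\log(1/\pi)}$ |
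| Overlap penalty with $q=\infty$ | tends to $\delta+(1-\delta)\log(1-\delta)$ |
| Best admissible penalty | tends to $\delta+(1-\delta)\log(1-\delta)$ |

*Table 1: The prior cost of one hub, for fixed $\delta$, when first $p\to\infty$ and then $\pi\to0$.*

## 5. The Largest Degree

We now ask how large a degree can be in a typical draw from the prior. Let $\Delta=\max_iD_i$.

**Theorem 6.**

*(a) For every admissible penalty, every $\pi\in(0,1)$, and every $x>0$,*
$$\Pr\Big\{\Delta\ge\pi m+\sqrt{2m(\log p+x)}\Big\}\le e^{-x}.$$

*(b) For every $c<1$, there are admissible penalties $\mathrm P_p$ and edge probabilities $\pi_p$ such that $\Delta\ge\pi_pm+c\sqrt{2p\log p}$ with probability tending to one.*

*(c) There are admissible penalties $\mathrm P_p$ and edge probabilities $\pi_p$ with $m\pi_p\to0$ such that, with probability tending to one, at least $p^{1/10}$ nodes have degree at least $\frac1{40}\sqrt{p\log p}$.*

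Part (c) shows that an admissible prior can be far from Erdős–Rényi. Almost all of its nodes are isolated, while polynomially many have degree of order $\sqrt{p\log p}$.

Part (a) shows that these degrees still fall short of those in common scale-free models. If $p$ degrees are drawn independently from a power law with exponent $\alpha\in(2,3)$, then their mean is bounded and their maximum has order $p^{1/(\alpha-1)}$. An admissible prior with bounded mean degree reaches this order with probability tending to zero.

## 6. Discussion

We have found the largest prior probability, on the exponential scale, that an admissible penalty can give to a hub. The decomposition of Tan et al. (2014) contains an optimal penalty, at $q=\infty$. Even so, dense hubs remain exponentially unlikely. For the posterior probability of a hub to reach one half, the data must supply a Bayes factor of at least $e^{mJ(\pi,\delta)}/p-1$.

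These conclusions concern the prior. The posterior mode can behave very differently from a draw from the prior or the posterior (Gribonval et al., 2012; Castillo et al., 2015). Our results are therefore consistent with the good empirical performance of the hub graphical lasso. They do not imply that $q=\infty$ gives a better point estimate than $q=2$.

Neither convexity nor sign invariance can be dropped. Without convexity, a prior can pick one node at random and inflate its row. Without sign invariance, take $\Theta_{ij}=u_i+u_j+e_{ij}$, where all terms are independent standard exponential variables. This law is log-concave and invariant under relabeling. For fixed $\pi$, the threshold does not depend on $p$, so the node with the largest $u_i$ is joined to all others with probability tending to one.

Two questions remain open. We do not know whether the exponent $hJ$ for $h\ge2$ hubs can be beaten by an admissible penalty that is not absolute. We also do not know the best constant in Theorem 6(c).

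## Appendix A: The Poisson Bound

Let $\phi(r)=r-1-\log r\ge0$. We begin with the one-dimensional estimate.

**Lemma 7.** *Let $w$ be a positive, continuous, non-increasing probability density on $[0,L]$, with distribution function $W$. Let $T$ be an increasing bi-Lipschitz bijection of $[0,L]$. Let $0<\tau<L$ and $s=T^{-1}(\tau)$. Then, for every $z>0$,*
$$\int_0^L\phi(T')\,w\ \ge\ W(s)\log z+(1-z)W(\tau).$$

**Proof.** Put $S(x)=\max\{T(x),x\}$ if $z\le1$, and $S(x)=\min\{T(x),x\}$ if $z>1$. Then $S$ is increasing and Lipschitz, with $S(0)=0$. Almost everywhere $S'$ equals $T'$ or $1$, so $\phi(T')\ge\phi(S')\ge0$. Since $w$ is non-increasing and $T(s)=\tau$, in both cases
$$(1-z)\,w(x)\ge(1-z)\,w(S(x)),\qquad(1-z)\,W(S(s))\ge(1-z)\,W(\tau).$$
The inequality $\log(zr)\le zr-1$ rearranges to $\phi(r)\ge\log z+(1-z)r$. Hence
$$\begin{aligned}
\int_0^L\phi(T')\,w&\ge\int_0^s\{\log z+(1-z)S'\}\,w\\
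&\ge W(s)\log z+(1-z)\int_0^sS'(x)\,w(S(x))\,dx\\
&=W(s)\log z+(1-z)W(S(s))\\
&\ge W(s)\log z+(1-z)W(\tau).\qquad\blacksquare
\end{aligned}$$

### Proof of Theorem 1

*Step 1: Reduction.* Write the density as $e^{-U}$, with $U$ convex, lower semicontinuous, and even in each coordinate. Then $U\ge U(\mathbf 0)>-\infty$. The Moreau envelopes $U_l(\mathbf x)=\inf_{\mathbf y}\{U(\mathbf y)+l\|\mathbf x-\mathbf y\|_2^2\}$ are convex, continuously differentiable, and even in each coordinate. They are at least $U(\mathbf 0)$, and they increase to $U$ as $l\to\infty$.

Restrict $e^{-U_l}$ to $[-L,L]^k$ and normalize it. The resulting laws converge to that of $\mathbf X$ in total variation, as first $l\to\infty$ and then $L\to\infty$. Since $N$ is bounded, it suffices to treat these laws.

After taking absolute values, we may thus assume that $\mathbf X$ has density $f=e^{-U}$ on $[0,L]^k$, where $L>\tau$. Here $U$ is convex, continuously differentiable, and non-decreasing in each coordinate.

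*Step 2: Transport.* This step is the argument of Cordero-Erausquin and Gozlan (2017, Lemma 3.5 of the arXiv version), which builds on Talagrand (1996) and Cordero-Erausquin (2002). We give it in full because our target density is discontinuous.

Let $M=\mathbb Ez^N$, and let $g(\mathbf x)=z^{N(\mathbf x)}f(\mathbf x)/M$. Let $f_i$ and $g_i$ be the conditional densities of the $i$th coordinate given the earlier ones, under $f$ and $g$. They are bounded above and below by positive constants. In the $i$th coordinate, $f_i$ is continuous and non-increasing, and $g_i$ is continuous except at $\tau$.

Define the Knothe map $T=(T_1,\dots,T_k)$ recursively. The function $x_i\mapsto T_i(x_1,\dots,x_i)$ is the increasing map that carries $f_i(\cdot\mid x_1,\dots,x_{i-1})$ to $g_i(\cdot\mid T_1,\dots,T_{i-1})$. It is a bi-Lipschitz bijection of $[0,L]$, and $T(\mathbf X)$ has density $g$. Let $t_i=\partial T_i/\partial x_i$. Multiplying the one-dimensional change of variables formulas gives
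$$f(\mathbf x)=g(T(\mathbf x))\prod_it_i(\mathbf x)\qquad\text{almost everywhere}.$$
Therefore, by convexity of $U$,
$$\begin{aligned}
\int g\log\frac gf&=\mathbb E\{U(T(\mathbf X))-U(\mathbf X)\}-\sum_i\mathbb E\log t_i\\
&\ge\sum_i\mathbb E\{\partial_iU(\mathbf X)\,(T_i-X_i)-\log t_i\}.
\end{aligned}$$
The function $T_i-x_i$ vanishes at $x_i=0$ and at $x_i=L$. Integration by parts in $x_i$ gives $\mathbb E\{\partial_iU(\mathbf X)(T_i-X_i)\}=\mathbb E(t_i-1)$. Thus
$$\int g\log\frac gf\ge\sum_i\mathbb E\,\phi(t_i).\tag{3}$$

*Step 3: Counting.* Condition on $X_1,\dots,X_{i-1}$ and apply Lemma 7 with $w=f_i$. Taking expectations,
$$\mathbb E\,\phi(t_i)\ge\Pr(T_i(\mathbf X)\le\tau)\log z+(1-z)\Pr(X_i\le\tau).$$
Summing over $i$ and using (3),
$$\int g\log\frac gf\ge\log z\int Ng+(1-z)\,\mathbb EN.$$
By the definition of $g$, the left-hand side equals $\log z\int Ng-\log M$. Hence $\log M\le(z-1)\mathbb EN$. For the variance bound, put $z=e^a$ and compare the terms of order $a^2$ as $a\to0$. $\blacksquare$

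### Proof of Theorem 2

Let $N$ count the entries $\Theta_{ij}$ with $i\le h<j$ and $|\Theta_{ij}|\le\tau$. These $h(p-h)$ entries have a log-concave density. It is unconditional if $h=1$ or if $\mathrm P$ is absolute. Also,
$$\mathbb EN=(1-\pi)\{hm-h(h-1)\}.$$
If nodes $1,\dots,h$ are hubs, then $N\le h(1-\delta)m$. Take $z=(1-\delta)/(1-\pi)<1$. By Markov's inequality and Theorem 1, this event has probability at most
$$z^{-h(1-\delta)m}e^{(z-1)\mathbb EN}=\exp\{-hmJ(\pi,\delta)+(\delta-\pi)h(h-1)\}.$$
A union bound over the sets of $h$ nodes completes the proof. $\blacksquare$

### Proof of Theorem 6(a)

Let $N=m-D_1$. For $a,t>0$, Theorem 1 with $z=e^{-a}$ gives
$$\Pr(D_1\ge\pi m+t)\le\exp\{-at+(e^{-a}-1+a)\mathbb EN\}\le\exp(-at+ma^2/2).$$
The choice $a=t/m$ gives $e^{-t^2/(2m)}$. Now take a union bound over the nodes. $\blacksquare$

## Appendix B: The Hub Penalty

If $\mathrm P$ is a norm on $\mathbb R^d$, then $\int e^{-a\mathrm P}=a^{-d}\int e^{-\mathrm P}$. Differentiating at $a=1$ gives
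$$\mathbb E\,\mathrm P(\mathbf\Theta)=d.\tag{4}$$
We write $F_p$ and $\tau_p$ when the dependence on $p$ matters.

### Proof of Theorem 3

By Theorem 2, only the lower bound is needed. We may take $\lambda_3=m$. Then $\mathrm P=m\Omega$, where
$$\Omega(\mathbf\Theta)=\min\Big\{\sum_jr_j:\ r_j\ge0,\ |\Theta_{ij}|\le r_i+r_j\text{ for all }i\ne j\Big\}.\tag{5}$$
To verify (5), take $r_j=\|\mathbf V_j\|_\infty$ in one direction. In the other direction, divide $\Theta_{ij}$ between $V_{ij}$ and $V_{ji}$ in the ratio $r_j:r_i$. By (4), $\mathbb E\Omega=p/2$.

*Step 1: Stretching rows.* Let $\mathbf N(t)=(N_1(t),\dots,N_h(t))$, where $N_i(t)=\#\{j>h:|\Theta_{ij}|\le t\}$. For $0<s<t$, consider the odd bijection of $\mathbb R$ given by
$$x\mapsto xt/s\quad(0\le x\le s),\qquad x\mapsto x+t-s\quad(x>s).$$
Apply it to every entry $\Theta_{ij}$ with $i\le h<j$. This defines a bijection of $\mathbb R^d$ with Jacobian $(t/s)^{\sum_iN_i(s)}$. The counts of the image at level $t$ equal the original counts at level $s$.

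Each magnitude grows by at most $t-s$. Adding $t-s$ to $r_1,\dots,r_h$ in (5) shows that $\Omega$ grows by at most $h(t-s)$. By a change of variables, for any set $K$ of count vectors,
$$\Pr\{\mathbf N(t)\in K\}\ge e^{-hm(t-s)}\,\mathbb E\Big[(t/s)^{\sum_iN_i(s)}\,1\{\mathbf N(s)\in K\}\Big].\tag{6}$$

*Step 2: $F_p(s)\le s$ for all $s>0$.* Use (6) with $h=1$, and let $K$ contain all counts. By Jensen's inequality, $F_p(s)\log(t/s)\le t-s$. Now let $t\downarrow s$.

*Step 3: $F_p(t)\to1$ for every $t>1$.* Suppose instead that $\beta_p=1-F_p(t)$ is bounded away from zero along a subsequence. Consider the graph with threshold $t$. Let $e$ be its number of edges and $\Delta$ its largest degree. Summing the constraints in (5) over its edges gives $te\le\Delta\,\Omega$.

Each degree has mean $\beta_pm$ and, by Theorem 1, variance at most $m$. The same is then true of the average degree $2e/p$. By Theorem 6(a), $\Delta\le\beta_pm+2\sqrt{m\log p}$ with probability tending to one. Hence, for any $t'\in(1,t)$, we have $\Omega\ge t'p/2$ with probability tending to one along the subsequence. Since $\Omega\ge0$, this contradicts $\mathbb E\Omega=p/2$.

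*Step 4: Conclusion.* By concavity, $F_p(s)\ge(s/t)F_p(t)$ for $s\le1<t$. Steps 2 and 3 now give $F_p(s)\to s$ for $0\le s\le1$. In particular, $\tau_p\to1-\pi$.

Fix $0<s<1-\delta$ and $0<\eta<\min\{s,1-\delta-s\}$. Let $K$ consist of the count vectors with all coordinates in $[(s-\eta)m,(s+\eta)m]$. Since $\mathbb EN_i(s)/m\to s$ and $\operatorname{Var}N_i(s)\le m$, we have $\Pr\{\mathbf N(s)\in K\}\to1$.

If $\mathbf N(\tau_p)\in K$, then nodes $1,\dots,h$ have degree at least $p-h-(s+\eta)m$, which exceeds $\delta m$ for large $p$. Applying (6) with $t=\tau_p$ gives
$$\liminf_{p\to\infty}\frac1p\log H_h\ge-h\Big\{1-\pi-s-(s-\eta)\log\frac{1-\pi}s\Big\}.$$
Let $\eta\downarrow0$ and then $s\uparrow1-\delta$. The right-hand side tends to $-hJ(\pi,\delta)$. $\blacksquare$

### Proof of Theorem 5(a)

Let $f_0=\lim_{t\downarrow0}F(t)/t$. We bound the probability of a hub in terms of $f_0\tau$, and then bound $f_0\tau$ in terms of $\pi$.

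*Step 1.* This step follows an idea of Bobkov and Nazarov (2003). Fix $k=\lceil\delta m\rceil$ entries of the first row, and let $B(t)$ be the probability that all of them exceed $t$ in magnitude. Letting $z\downarrow0$ in Theorem 1 gives $B(t)\le e^{-kF(t)}$.

By unconditionality, $B(t)$ is $2^k$ times the probability that all $k$ entries exceed $t$. So $B$ is log-concave on $[0,\infty)$, with $B(0)=1$. For $0<t<\tau$ it follows that
$$\log B(\tau)\le\frac\tau t\log B(t)\le-k\tau\frac{F(t)}t.$$
Let $t\downarrow0$, and take a union bound over the nodes and the sets of $k$ entries. This gives
$$H_1\le p\,2^me^{-\delta mf_0\tau}.\tag{7}$$

*Step 2.* Condition on all entries other than $\Theta_{12}$. For $x\ge0$, let $\psi(x)$ be the value of $\mathrm P$ at $\Theta_{12}=x$ minus its value at $\Theta_{12}=0$. Then $\psi$ is convex and non-decreasing, with $\psi(0)=0$. The conditional density of $|\Theta_{12}|$ is $g(x)=g_0e^{-\psi(x)}$, where $g_0$ depends on the other entries. By monotone convergence, $\mathbb Eg_0=f_0$.

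For fixed fractions in (2), the objective in (1) is a concave function of $x^q$. A minimum of concave functions is concave. So $\psi$ is concave in $x^q$, and $\psi(x)/x^q$ is non-increasing.

Let $\gamma=\Gamma(1+1/q)\le1$, and compare $g$ with the probability density $\tilde g(x)=g_0\exp\{-(\gamma g_0x)^q\}$ on $[0,\infty)$. We have
$$\log\frac{g(x)}{\tilde g(x)}=x^q\Big\{(\gamma g_0)^q-\frac{\psi(x)}{x^q}\Big\},$$
and the expression in braces is non-decreasing. Thus $g-\tilde g$ is first non-positive and then non-negative. Since it integrates to zero,
$$\int_\tau^\infty g\ge\int_\tau^\infty\tilde g=\Psi(g_0\tau),\qquad\text{where }\Psi(u)=\int_u^\infty e^{-(\gamma v)^q}dv.$$
The function $\Psi$ is convex. Jensen's inequality gives
$$\pi\ge\Psi(f_0\tau)\ge\exp\{-(f_0\tau+1)^q\},$$
where the last step keeps only the integral over $[f_0\tau,f_0\tau+1]$. Hence $f_0\tau\ge(\log1/\pi)^{1/q}-1$. Substitute this into (7), and use $\delta+\log2<2$. $\blacksquare$

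### Proof of Theorem 5(b)

We may take $\lambda_3=m^{1-1/q}$.

*Step 1: Shifting a row.* Let $k=\lceil\delta m\rceil$. Move $k$ fixed entries of the first row away from zero by $\tau_p$. Outside a null set, this map is injective and preserves Lebesgue measure. It makes node 1 a hub. Placing the increments in $\mathbf V_1$ shows that it raises $\mathrm P$ by at most $\lambda_3\tau_pk^{1/q}$. Therefore
$$H_1\ge\exp\{-m\tau_p(k/m)^{1/q}\}.$$
It remains to prove that $\limsup\tau_p\le C_q(\log1/\pi)^{1/q}$.

*Step 2: The norm of a row.* By Hölder's inequality, an optimal $\mathbf V$ satisfies $\mathrm P(\mathbf\Theta)\ge\|\mathbf V\|_1\ge\sum_{i<j}|\Theta_{ij}|$. By (4), $\mathbb E|\Theta_{12}|\le1$. The function $1-F_p$ is log-concave, equals one at zero, and is at most $1/2$ at two. So $1-F_p(t)\le2^{1-t/2}$ for all $t\ge0$. Consequently $\mathbb E|\Theta_{12}|^q\le A$, where $A>0$ depends only on $q$.

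Let $D_1(t)$ be the degree of node 1 at threshold $t$, and let
$$Y=\frac1m\sum_{j\ne1}|\Theta_{1j}|^q=\int_0^\infty qt^{q-1}\frac{D_1(t)}m\,dt.$$
Since $\operatorname{Var}D_1(t)\le m$,
$$\mathbb E|Y-\mathbb EY|\le\int_0^\infty qt^{q-1}\min\{m^{-1/2},2^{2-t/2}\}\,dt\to0.$$
Hence the event $\mathcal E=\{\sum_{j\ge3}|\Theta_{ij}|^q\le2Am\text{ for }i=1,2\}$ has probability tending to one. This event does not involve $\Theta_{12}$.

*Step 3: The tail of an entry.* Fix $t>0$, and take $p$ so large that $t^q\le Am$. Condition on the entries other than $\Theta_{12}$, assume that $\mathcal E$ holds, and define $\psi$ as in the proof of part (a).

When $\Theta_{12}=x\in(0,t]$, an optimal $\mathbf V$ of the form (2) has $\|\mathbf V_1\|_q,\|\mathbf V_2\|_q\le(3Am)^{1/q}$. One of $V_{12}$ and $V_{21}$ is at least $x/2$. Decreasing that entry gives a feasible decomposition for slightly smaller $x$. The left derivative of $\psi$ at $x$ is therefore at least
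$$\lambda_3\Big\{\frac{x/2}{(3Am)^{1/q}}\Big\}^{q-1}=\Big\{\frac x{2(3A)^{1/q}}\Big\}^{q-1}.$$
Integrating gives $\psi(t)\ge c_qt^q$, where $c_q>0$ depends only on $q$.

Convexity and $\psi(0)=0$ imply that $\psi(t+x)\ge\psi(t)+\psi(x)$ for $x\ge0$. The conditional probability that $|\Theta_{12}|>t$ is thus at most $e^{-\psi(t)}$. We conclude that $\limsup\{1-F_p(t)\}\le e^{-c_qt^q}$ for every $t>0$. This gives $\limsup\tau_p\le\{c_q^{-1}\log(1/\pi)\}^{1/q}$, as required. $\blacksquare$

## Appendix C: Priors With Large Degrees

Both examples use the same construction. Let $\mathbf R=(R_1,\dots,R_p)$ be exchangeable, with density proportional to $e^{-W}$ on a convex subset of $\mathbb R^p$ or of the hyperplane $\sum_iR_i=0$. Assume that $1+R_i+R_j>0$ on this set. Given $\mathbf R$, draw the entries $\Theta_{ij}$ independently and uniformly from $[-(1+R_i+R_j),\,1+R_i+R_j]$.

The pair $(\mathbf R,\mathbf\Theta)$ has a convex support, on which its negative log-density is, up to a constant,
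$$W(\mathbf R)+\sum_{i<j}\log(1+R_i+R_j).\tag{8}$$
If (8) is convex, then Prékopa's theorem shows that $\mathbf\Theta$ is drawn from the prior of an admissible penalty. The second derivative of the sum in (8), in the direction $\mathbf v$, is $-\sum_{i<j}(v_i+v_j)^2/(1+R_i+R_j)^2$. We will use the identity
$$\sum_{i<j}(v_i+v_j)^2=(p-2)\|\mathbf v\|_2^2+\Big(\sum_iv_i\Big)^2.\tag{9}$$

### Proof of Theorem 6(b)

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{3/2}>c$. Let $\xi_1,\dots,\xi_p$ be independent standard normal variables, with average $\bar\xi$. Put $R_i=\sqrt{(1-\varepsilon)/p}\,(\xi_i-\bar\xi)$, and condition on $\max_i|R_i|\le\varepsilon/10$. The conditioning event has probability tending to one.

Here $W(\mathbf R)=p\|\mathbf R\|_2^2/\{2(1-\varepsilon)\}$ on the hyperplane. By (9), the second derivative of (8) in a direction $\mathbf v$ within the hyperplane is at least
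$$\Big\{\frac p{1-\varepsilon}-\frac{p-2}{(1-\varepsilon/5)^2}\Big\}\|\mathbf v\|_2^2\ge0.$$
So the penalty is admissible.

Take $\tau=1-\varepsilon$. Given $\mathbf R$, the edges are independent, with probabilities
$$1-\frac{1-\varepsilon}{1+R_i+R_j}=\varepsilon+(1-\varepsilon)(R_i+R_j)+O(R_i^2+R_j^2).$$
Since $\mathbb ER_i=0$ and $\mathbb ER_i^2=O(1/p)$, we have $\pi_pm=\varepsilon m+O(1)$.

Let $i$ be the node with the largest $R_i$. By the usual asymptotics of Gaussian maxima, both $R_i$ and $\max_j|R_j|$ equal $(1+o_P(1))\sqrt{2(1-\varepsilon)(\log p)/p}$. The conditional mean of $D_i$ is therefore
$$\varepsilon m+(1-\varepsilon)(p-2)R_i+O_P(\log p),$$
and its conditional variance is at most $m$. Hence $D_i-\pi_pm=\{(1-\varepsilon)^{3/2}+o_P(1)\}\sqrt{2p\log p}$. $\blacksquare$

### Proof of Theorem 6(c)

Let $p\ge3$, $\ell=\log p$, and $b=\sqrt{\ell/p}$. Put $R_i=bu_i$, where the $u_i$ are independent, with density proportional to $e^{-\ell(u^2+4u)}$ on $[0,\infty)$. Then $W(\mathbf R)$ is $p\|\mathbf R\|_2^2$ plus a linear function. The right-hand side of (9) is at most $(2p-2)\|\mathbf v\|_2^2$, and $1+R_i+R_j\ge1$. So (8) is convex, and the penalty is admissible.

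Take $\tau=1+b/6$. Given $\mathbf R$, the edge between $i$ and $j$ has probability at most $b\,(u_i+u_j-1/6)_+$. The ratio of the density of $u_i$ to the exponential density with rate $4\ell$ is decreasing. Thus $u_i$ is stochastically smaller than an exponential variable with that rate, and
$$\mathbb E(u_1+u_2-1/6)_+\le\int_{1/6}^\infty(1+4\ell x)e^{-4\ell x}dx=\Big(\frac1{2\ell}+\frac16\Big)p^{-2/3}\le p^{-2/3}.$$
It follows that $m\pi_p\le p^{-1/6}\sqrt{\log p}\to0$.

The normalizing constant of the density of $u_i$ is at most $1/(4\ell)$. Integrating over $[0.2,0.21]$ gives
$$\Pr(u_i\ge1/5)\ge0.04\,\ell\,p^{-0.8841}\ge p^{-0.89}$$
for large $p$. So, with probability tending to one, at least $p^{1/10}$ nodes have $u_i\ge1/5$.

Given $\mathbf R$, the $m$ possible edges at such a node are independent. Each has probability at least
$$1-\frac{1+b/6}{1+b/5}=\frac{b/30}{1+b/5}.$$
The conditional mean degree is thus at least $(1-o(1))\sqrt{p\log p}/30$. By the Chernoff bound and a union bound, all of these nodes have degree at least $\sqrt{p\log p}/40$, with probability tending to one. $\blacksquare$
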